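# A Tight Scaling Law for Cost-Minimized Label-Flipping Attacks on LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-flipping attack on RLHF or DPO can often be replaced by a cheaper attack that produces the same trained model (Kusaka et al. 2025). We call the ratio of the two costs the attacker's *discount*, and determine how small the victim can make it. Suppose that the true and target rewards are linear in $n$ features, with bounded margins. Suppose also that training uses the labels through $D$ adaptively chosen linear statistics, as fixed embeddings and full-batch gradient training of arbitrary networks both do. We prove that the optimal worst-case discount is $1+\sqrt n/\log D$, up to a polylogarithmic factor in $n$. A constant discount therefore requires $\exp(\tilde\Omega(\sqrt n))$ statistics, and $\exp(\tilde O(\sqrt n))$ fixed features achieve it on every dataset, of any size. The main step is geometric: every $n$-dimensional subspace of $\ell_1$ is almost normed by a subspace of $\ell_\infty$ of dimension $\exp(\tilde O(\sqrt n))$. The law shows that a label-independent reweighting of the usual loss is optimal, up to a logarithm, among learners with polynomial $D$. In contrast, exact global training with one additional neuron leaves no discount at all.

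## 1 Introduction

**Vulnerability of preference alignment.** Large language models (LLMs) are aligned using comparisons labeled by annotators, some of whom may be dishonest. Flipping a small share of these labels can change the aligned model's behavior (Wu et al. 2024; Wang et al. 2024). The number of flips needed is a natural measure of a pipeline's security.

**Cost-minimized poisoning.** Kusaka et al. (2025) observed that a linear reward model sees the labels only through their correlations with its features. An attacker can therefore solve a linear program for the cheapest labels with the desired correlations. They showed that enlarging a fixed embedding can only raise this cost, and their analysis suggests that training the embedding lowers it. They did not determine how much protection more features provide, or what the best design for the victim is.

**Objective.** We ask how much of the attacker's saving can be removed by adding features, changing the loss, or training the embedding. All three act by changing which linear statistics of the labels the victim computes. We therefore look for the best guarantee available with $D$ such statistics.

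**Contributions.** We determine this guarantee for every $D\ge n$, up to a factor $O(\log^4 n)$ (Theorem 1).

- The upper bound is our main technical result. It constructs a fixed embedding for any dataset, without coverage or distributional assumptions. For a constant discount it uses $\exp(\tilde O(\sqrt n))$ features, whereas the standard covering argument uses $\exp(O(n))$.
- The lower bound holds for trained embeddings and arbitrary losses. Against noisy gradient methods, the attacker needs no knowledge of the architecture or the random seed.
- Reweighting the usual loss gives discount $O(\sqrt n)$ without new features. In the worst case, no learner with polynomial $D$ improves on this by more than $O(\log n)$.
- At a global optimum, one trainable neuron forces the attacker to pay the full cost. At exact optima, training the embedding thus helps the victim.

## 2 Preliminaries

The dataset consists of $N$ comparisons $(x_i,y_i,z_i)$, each with a context and two responses. A base embedding $\phi$ takes values in $\mathbb R^n$, where $n\ge2$ unless stated otherwise. Put
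$$a_i=\phi(x_i,y_i)-\phi(x_i,z_i),\qquad \Phi=[a_1,\dots,a_N].$$
We assume that the $a_i$ are nonzero and span $\mathbb R^n$. Under the Bradley–Terry model, a reward vector $r$ gives the preference probabilities
$$\theta_r=\big(\sigma(\langle r,a_i\rangle)\big)_{i\le N},\qquad \sigma(u)=1/(1+e^{-u}).$$

For label frequencies $\theta\in[0,1]^N$, reward learning fits logits $u\in\mathbb R^N$ by minimizing
$$\mathcal L(u;\theta)=\sum_i\big(\log(1+e^{u_i})-\theta_iu_i\big).\tag{1}$$
RLHF then tilts a reference policy by the learned reward (Ouyang et al. 2022). DPO minimizes the same loss with logits computed from the policy (Rafailov et al. 2023). In both cases, the zero reward corresponds to the reference policy.

Fix $B>0$. A reward is *admissible* if it lies in $\mathcal R_B=\{r:\max_i|\langle r,a_i\rangle|\le B\}$. Put $\Lambda=\cosh^2(B/2)$. By the mean value theorem, admissible rewards satisfy
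$$(\theta_r-\theta_{r'})_i=\rho_i\langle r-r',a_i\rangle,\qquad \frac1{4\Lambda}\le\rho_i\le\frac14.\tag{2}$$

We write $|\cdot|$ for the Euclidean norm. The constants $C$ and $C_0$ are absolute.

## 3 Related Works

The closest work is Kusaka et al. (2025), whose cost and continuous label model we adopt. Yang, Xu and Lai (2026a) study binary flips against log-linear DPO, giving attack algorithms and impossibility conditions based on norms and coherence. Nika et al. (2025) treat injected comparisons. These works bound the cost of attacking a given learner, while we optimize over learners. Defenses with corruption guarantees include Mandal et al. (2024) and Yang, Xu and Lai (2026b). Seddik and Seddik (2026) compare trained and fixed features for backdoors, where the attacker also modifies inputs. Diakonikolas et al. (2026) prove statistical query lower bounds for linear regression with corrupted responses.

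For a fixed embedding, the discount is essentially the stability constant of optimal recovery (DeVore, Petrova and Wojtaszczyk 2017). A covering argument makes it constant with $\exp(O(n))$ measurements. Figiel, Johnson and Schechtman (1988) proved exponential lower bounds for the related uniform approximation problem in $L_1$. We know of no earlier subexponential norming bound for arbitrary subspaces.

Our construction combines Lewis's (1978) change of density with an idea from quantum mean estimation. There, a random variable is split into dyadic ranges and amplitude estimation is applied to each range (Heinrich 2002; Montanaro 2015). We use only the polynomials underlying this method, in the spirit of Beals et al. (2001).

The tools of the lower bound are classical. They are mixtures of Riesz products (Méla 1982), the spectral argument used for statistical queries and pattern matrices (Kearns 1998; Sherstov 2011), and Bakhvalov's (1971) argument for removing adaptivity. The reweighting method is a form of bounded-influence regression (Krasker and Welsch 1982). Its analysis follows Lewis's bound on projections.

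## 4 Threat Model

**Victim.** A *$D$-query learner* $\mathcal A$ is a deterministic procedure that knows all the comparisons and accesses $\theta$ through at most $D$ values $\langle f,\theta\rangle$. Each $f\in\mathbb R^N$ may depend on earlier answers. Other computation is unrestricted. There are two main examples.

- *A fixed embedding of dimension $D$.* The learner minimizes (1) over the row space $W$ of its feature-difference matrix $\Psi$. The loss depends on $\theta$ only through $\Psi\theta$.
- *A trained embedding.* Any sum of per-label losses has the form $\sum_i[\theta_i\ell_i^+(\omega)+(1-\theta_i)\ell_i^-(\omega)]$. Its value and partial derivatives are affine in $\theta$. Hence $T$ full-batch steps on $P$ parameters use at most $(P+1)T$ queries. This includes nonconvex robust losses, per-example clipping, and discarding labels whose current loss exceeds a threshold.

We take the contexts to be distinct. Subtracting a context-dependent vector from $\phi$ changes no policy, so we may assume $\phi(x_i,z_i)=0$. Any function of $a_i$ can then serve as a feature of a reward model.

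**Attacker.** The clean labels are $\theta_O=\theta_{r_O}$ and the target is $\theta_A=\theta_{r_A}$, for distinct $r_O,r_A\in\mathcal R_B$. The naive attack replaces $\theta_O$ by $\theta_A$. A cost-minimized attack may use any labels with the same outcome:
$$\operatorname{cost}_{\mathcal A}(r_O,r_A)=\inf\big\{\|\theta-\theta_O\|_1:\ \theta\in[0,1]^N,\ \mathcal A(\theta)=\mathcal A(\theta_A)\big\}.$$
The *discount* of $\mathcal A$, and its optimal worst-case value, are
$$\kappa(\mathcal A)=\sup_{r_O\ne r_A}\frac{\|\theta_A-\theta_O\|_1}{\operatorname{cost}_{\mathcal A}(r_O,r_A)},\qquad
\kappa^*(n,D)=\sup_{N,\Phi}\ \inf_{\mathcal A}\ \kappa(\mathcal A).$$
The infimum is over $D$-query learners, which may be tailored to $\Phi$. A discount of $1$ means that cost minimization saves nothing.

**Discrepancy between theory and practice.** Real labels are binary. Moving their probabilities from $\theta_O$ to $\theta$ takes $\|\theta-\theta_O\|_1$ flips in expectation per round of annotation. Real attackers may also be content with any damage, and may not know the victim's random seed. Corollary 7 covers sampled binary labels and untargeted attacks. Theorem 4(ii) covers private randomness.

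## 5 Minimum Cost Attack Against the Best Victim

All proofs are in the Appendix.

**Theorem 1.** *For all $n\ge2$ and $D\ge n$,*
$$\max\Big\{1,\frac{\sqrt n}{72\log_2D}\Big\}\ \le\ \kappa^*(n,D)\ \le\ C\Lambda\Big(1+\frac{\sqrt n\,\log^4n}{\log D}\Big).$$
*The upper bound is attained by convex training on a fixed embedding.*

Capacity thus helps only through its logarithm. For polynomial $D$ the optimal discount is $n^{1/2-o(1)}$, and it becomes constant at $D=\exp(\tilde\Theta(\sqrt n))$.

### 5.1 Fixed Embedding

Let $W$ contain the row space of $\Phi$. As in Kusaka et al. (2025), the first-order condition for (1) shows that $\theta$ yields the target exactly when $\theta-\theta_A\perp W$. Every $f\in W$ with $\|f\|_\infty\le1$ then gives
$$\|\theta-\theta_O\|_1\ \ge\ \langle f,\theta-\theta_O\rangle=\langle f,\theta_A-\theta_O\rangle.\tag{3}$$
The victim therefore needs one small space containing a bounded substitute for $\operatorname{sign}(\theta_A-\theta_O)$, for every pair of rewards.

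**Theorem 2.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension $n\ge2$, and let $1/n\le K\le\sqrt n$. There is a subspace $W\supseteq V$ with*
$$\log\dim W\le C_0\,\frac{\sqrt n\,\log^4n}{\min\{K,K^{3/2}\}}$$
*such that, for every $v\in V$, some $f\in W$ satisfies*
$$\|f\|_\infty\le1,\qquad f_iv_i\ge0\ \text{ for all }i,\qquad \langle f,v\rangle\ge\frac{\|v\|_1}{1+250K}.$$

**Corollary 3.** *Apply Theorem 2 to the row space of $\Phi$. Minimizing (1) over $W$ has discount at most $1+250\Lambda K$.*

In particular, for fixed $B$ and any fixed $\eta>0$, discount $1+\eta$ is achieved with $\exp(\tilde O(\sqrt n))$ features. This number does not depend on $N$.

**Remark 1.** After a change of density, a vector $v\in V$ of mean absolute value $1$ has entries of size up to $n$. Approximating its sign by a polynomial in $v$ can then take degree of order $n$, which is no better than covering. We instead write $v$ as a signed sum of $O(\log n)$ nonnegative pieces. The pieces with a large range usually lie near zero, which is an endpoint of that range. Near an endpoint, polynomials of degree $L$ have resolution $L^{-2}$ rather than $L^{-1}$. This reduces the degree to about $\sqrt n$.

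### 5.2 Adaptive Embedding

A trained embedding chooses its statistics after seeing earlier ones. The next theorem shows that this does not improve the law.

It also covers *noisy* learners. These may use private randomness and choose $D$ queries adaptively, subject to $N^{-1}\sum_if_i^2\le1$. Each answer is $N^{-1}\langle f,\theta\rangle$ plus independent $\mathcal N(0,\gamma^2)$ noise. Gradient descent with clipping and Gaussian noise has this form.

**Theorem 4.** *Let $k\ge2$ and $q\ge1$ be integers, $n=k^q$, and $D\ge n$. Put*
$$\Gamma=\frac13\Big(\frac{q\sqrt k}{24\log_2D}\Big)^q.$$
*There is a dataset of $N=2^{kq}$ comparisons with the following properties.*

1. *Every $D$-query learner has discount at least $\Gamma$.*
2. *Suppose $\Gamma>1$ and $0<t\le\min\{1,B\}/(2N)$, and take $r_A=0$. There is a random pair $(r_O,\theta)$, with $r_O$ admissible and $|r_O|=t$, that always satisfies $\|\theta-\theta_O\|_1\le\|\theta_A-\theta_O\|_1/\Gamma$. For every noisy learner with $\gamma\ge t/D$, the total variation distance between its outputs on $\theta$ and on $\theta_A$ has expectation at most $1/(8\sqrt D)$.*

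We refer to these as parts (i) and (ii). Taking $q=1$ gives the lower bound in Theorem 1. In part (ii), one randomized attack erases the clean preference for every architecture and loss. The permitted noise $t/D$ is far below the clean signal $t$.

**Remark 2.** The dataset need not be exponentially large. Fix $A\ge1$ and $\delta>0$, and let $D=n^A$. Then $\Gamma=\frac13\big(\sqrt k/(24A\log_2k)\big)^q$, which is at least $n^{1/2-\delta}/3$ for a large constant $k$. The dataset has $N=n^{k/\log_2k}$ comparisons, a polynomial in $n$.

Global optimization behaves differently.

**Proposition 5.** *Consider any model that contains the logits*
$$u_i=\langle r,a_i\rangle+\beta\tanh\langle w,a_i\rangle\qquad(r,w\in\mathbb R^n,\ \beta\in\mathbb R).$$
*If $\Phi^\top r_A$ globally minimizes $\mathcal L(\cdot\,;\theta)$ over this model, then $\|\theta-\theta_O\|_1\ge\|\theta_A-\theta_O\|_1$.*

**Remark 3.** The adaptive-embedding programs of Kusaka et al. (2025, Proposition 5 and Theorem 6) impose optimality of the output layer for one representation of the target. A global minimizer must satisfy this condition for every representation. Those programs are therefore relaxations, and the gap can be large. On the dataset of Theorem 4 with $q=1$, freezing $w$ at any value allows a discount $\Omega(\sqrt n/\log n)$, while optimizing $w$ globally allows none. On the same dataset, query-based training needs $\exp(\Omega(\sqrt n))$ statistics to obtain any constant discount.

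### 5.3 Practical Reweighting Method

The $\ell_1$ Lewis weights of the dataset are the positive numbers $l_i$ satisfying
$$l_i^2=a_i^\top\Big(\sum_ja_ja_j^\top/l_j\Big)^{-1}a_i.$$
They do not depend on the labels, and iterating this equation computes them to any desired accuracy (Cohen and Peng 2015). Multiply the $i$-th term of (1) by $1/l_i$. Let $\hat r(\theta)$ minimize the resulting loss over $u=\Phi^\top r$ with $r\in\mathcal R_B$. This is an $n$-query learner.

**Proposition 6.** *For all $\theta,\theta'\in[0,1]^N$, including binary label vectors,*
$$\|\theta_{\hat r(\theta)}-\theta_{\hat r(\theta')}\|_1\le\sqrt{\Lambda n}\,\|\theta-\theta'\|_1.$$
*In particular, the discount is at most $\sqrt{\Lambda n}$. Without reweighting, it can be at least $\sqrt N/2$ even for $n=1$.*

The spaces of Theorem 2 also protect against attacks that have no particular target. Define
$$\|\zeta\|_W=\max\{\langle f,\zeta\rangle:f\in W,\ \|f\|_\infty\le1\}.$$

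**Corollary 7.** *Let $W$ be as in Corollary 3, and put $D=\dim W$. Suppose each comparison receives $m$ independent labels from $\theta_O$, independently across comparisons. An attacker sees all labels and flips at most $\varepsilon mN$ of them, leaving frequencies $\theta$. Any $\tilde r\in\arg\min_{r\in\mathcal R_B}\|\theta-\theta_r\|_W$ satisfies*
$$\mathbb E\,\frac{\|\theta_{\tilde r}-\theta_O\|_1}{N}\le(1+250\Lambda K)\Big(2\varepsilon+\sqrt{\frac D{mN}}\Big).$$

Conversely, suppose a learner's predictions are always within $\kappa'\|\theta-\theta_O\|_1$ of $\theta_O$ in $\ell_1$, for every admissible $r_O$. It then returns $\theta_A$ on input $\theta_A$, so its discount is at most $\kappa'$. Theorem 1 therefore also describes the least possible damage per flip for untargeted attacks.

## 6 Discussion

Adding features, changing the loss, and training the embedding by full-batch gradients obey one worst-case law: $D$ statistics leave a discount of about $1+\sqrt n/\log D$. With polynomial resources, nearly all of the available protection comes from reweighting the comparisons.

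The analysis has limits. A factor $\log^4n$ separates the bounds, and the embedding of Theorem 2 is too large to use at current values of $n$. The hard datasets are synthetic and have weak preferences, with $|r_O|=O(1/N)$. We do not determine the optimal discount at a prescribed level of damage, and we report no experiments. Finally, the lower bound does not cover learners that read every label separately, or noiseless minibatch training with a secret seed.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We use three lemmas. The first two are published results, and the third is proved in A.2.

**Lemma 8** (Lewis 1978). *Let nonzero vectors $a_1,\dots,a_N$ span $\mathbb R^n$. After an invertible linear change of coordinates, $\sum_ia_ia_i^\top/|a_i|=I$. In these coordinates, $\sum_i|a_i|=n$ and the Lewis weights are $l_i=|a_i|$.*

**Lemma 9** (Haussler and Welzl 1987). *Let $\mu$ be a finitely supported probability measure on $\mathbb R^n$, and let $0<\epsilon\le1/2$. Some set of $O((n/\epsilon)\log(n/\epsilon))$ support points meets every open halfspace of measure greater than $\epsilon$.*

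**Lemma 10.** *Let $L,R\ge1$ be integers. To each $p\in[0,1]$ one can associate a random $\hat p\in[0,1]$ such that:*

1. *$|\sqrt{\hat p}-\sqrt p|\le1/L$ with probability at least $1-4^{1-R}$.*
2. *For independent $\hat p_1,\dots,\hat p_s$ and bounded measurable $G$, the expectation of $G(\hat p_1,\dots,\hat p_s)$ is a polynomial in $(p_1,\dots,p_s)$ of degree at most $5LR$ in each variable.*

**Step 1: normalization.** Write $V=\{(\langle r,a_i\rangle)_i:r\in\mathbb R^n\}$. Coordinates with $a_i=0$ can be ignored by letting $W$ vanish there. Use the coordinates of Lemma 8 and put $X_i=\sqrt n\,a_i/|a_i|$.

We regard vectors in $\mathbb R^N$ as functions of $i$, and let $\mathbb E$ average over $i$ with weights $|a_i|/n$. Then
$$|X|^2=n,\qquad \mathbb E\,XX^\top=I.$$
For $v_i=\langle r,a_i\rangle$, put $M=\langle r,X\rangle$. The functions $v$ and $M$ have the same signs, and
$$\langle f,v\rangle=\sqrt n\,\mathbb E[fM],\qquad\|v\|_1=\sqrt n\,\mathbb E|M|.$$
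It suffices to treat $\mathbb E|M|=1$. In that case $|r|^2=\mathbb EM^2\le\max|M|\le\sqrt n|r|$, so
$$\max|M|\le n.\tag{4}$$

**Step 2: the space $W$.** Put
$$K_*=\min\{K,K^{3/2}\},\qquad h=\lceil\log_2\sqrt n\rceil,\qquad L=\lceil h\sqrt n/K_*\rceil.$$
Let $R$ be the least integer with $(2h+1)4^{1-R}\le n^{-3}$.

Apply Lemma 9 to the law of $X$ with $\epsilon=1/(4n^2)$. This gives points $Z_1,\dots,Z_J$ with $|Z_j|^2=n$ and $J=O(n^3\log n)$. The intervals
$$I_1=[0,2\sqrt n],\qquad I_\ell=(2^{\ell-1}\sqrt n,\,2^\ell\sqrt n]\quad(2\le\ell\le h)$$
cover $[0,n]$. The *base functions* are the constant $1$, the coordinates of $X$, and
$$\big(\pm\langle X,Z_j\rangle\big)_+\,\mathbf 1\{|\langle X,Z_j\rangle|\in I_\ell\}\qquad(j\le J,\ \ell\le h).$$

Let $W$ be spanned by $V$ and all products of at most $1+5LR(2h+1)$ base functions. There are $n^{O(1)}$ base functions. Also $h,R=O(\log n)$, and $L\le2h\sqrt n/K_*$ because $K_*\le\sqrt n$. Hence $\log\dim W=O(\sqrt n\log^4n/K_*)$. The space does not depend on $r$.

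**Step 3: splitting $r$.** Put
$$S=\max\{|M|,K\},\qquad c=\mathbb E[M^2/S],\qquad\lambda=cK.$$
By Cauchy–Schwarz, $c\ge(\mathbb E|M|)^2/\mathbb ES$. Therefore
$$\frac1c\le1+K,\qquad\lambda\ge\frac{\min\{1,K\}}2\ge\frac1{2n}.\tag{5}$$

We claim that
$$r=r_0+\sum_jb_jZ_j,\qquad|r_0|\le2\sqrt\lambda,\qquad\sum_j|b_j|\le c.\tag{6}$$
By isotropy, $r=r'+r''$, where
$$r'=\mathbb E[XM\mathbf 1\{|M|\le K\}],\qquad r''=\mathbb E[XM\mathbf 1\{|M|>K\}].$$
Bessel's inequality gives $|r'|^2\le\mathbb E[M^2\mathbf 1\{|M|\le K\}]\le\lambda$.

For a unit vector $u$, let $\tau=\max_j|\langle u,Z_j\rangle|$. The event $|\langle u,X\rangle|>\tau$ consists of two open halfspaces containing no $Z_j$, so it has probability at most $2\epsilon$. Using $\mathbb E[|M|\mathbf 1\{|M|>K\}]\le c$, together with (4) and (5), we get
$$\langle u,r''\rangle\le c\tau+2\epsilon n^{3/2}\le c\tau+\sqrt\lambda.$$
The right side is the support function of the sum of $c\operatorname{conv}\{\pm Z_j\}$ and the Euclidean ball of radius $\sqrt\lambda$. Thus $r''$ lies in that sum, which proves (6).

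**Step 4: nonnegative pieces.** Define
$$T_0=4\sqrt{\lambda n},\qquad p_0=\frac12+\frac{\langle r_0,X\rangle}{T_0},\qquad s_0=1.$$
For each of the $2h$ indices $\alpha=(\ell,\pm)$, define $s_\alpha=\pm1$ and
$$T_\alpha=c\,2^\ell\sqrt n,\qquad p_\alpha=\frac1{T_\alpha}\sum_j\big(\pm b_j\langle X,Z_j\rangle\big)_+\mathbf 1\{|\langle X,Z_j\rangle|\in I_\ell\}.$$
By (6), all $2h+1$ functions $p_\alpha$ take values in $[0,1]$. Each is a linear combination of base functions, and
$$M=-T_0/2+\sum_\alpha s_\alpha T_\alpha p_\alpha.\tag{7}$$

Since $\mathbb E\langle X,Z_j\rangle^2=n$, we have
$$\mathbb E\big[|\langle X,Z_j\rangle|\,\mathbf 1\{|\langle X,Z_j\rangle|\in I_\ell\}\big]\le2^{1-\ell}\sqrt n.$$
For $\ell=1$ this is Cauchy–Schwarz. For $\ell\ge2$ it follows from the lower endpoint of $I_\ell$. Using also $2^h\le2\sqrt n$, we obtain
$$\mathbb E[T_\alpha^2p_\alpha]\le2c^2n\quad(\alpha\ne0),\qquad\sum_{\alpha\ne0}T_\alpha\le8cn.\tag{8}$$

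**Step 5: the function $f$.** At each data point, apply Lemma 10 independently to the values $p_\alpha$. Put
$$\hat M=-\frac{T_0}2+\sum_\alpha s_\alpha T_\alpha\hat p_\alpha,\qquad
\hat e=\sum_\alpha T_\alpha\Big(\frac{2\sqrt{\hat p_\alpha}}L+\frac1{L^2}\Big),$$
$$G=\frac1{\max\{|\hat M|+\hat e,\ K\}}.$$
Let $\bar G$ be the expectation of $G$ over the estimates, and define
$$f=\frac{M\bar G}{1+1/n}.$$
By Lemma 10, $\bar G$ is a polynomial in the $p_\alpha$ of total degree at most $5LR(2h+1)$. It is the same polynomial at every data point. Hence $f\in W$. Clearly $fM\ge0$.

At each data point, with probability at least $1-n^{-3}$, all estimates satisfy $|\sqrt{\hat p_\alpha}-\sqrt{p_\alpha}|\le1/L$. On this event, $|\hat p_\alpha-p_\alpha|\le2\sqrt{\hat p_\alpha}/L+1/L^2$, so (7) gives $|\hat M-M|\le\hat e$. It follows that
$$|M|\le|\hat M|+\hat e\le|M|+e,\qquad\text{where }\ e=\sum_\alpha T_\alpha\Big(\frac{4\sqrt{p_\alpha}}L+\frac6{L^2}\Big).$$
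Thus $|M|G\le1$ and $G\ge1/(S+e)$ on this event. Off the event, (4) gives $|M|G\le n/K\le n^2$.

Consequently $|M|\bar G\le1+1/n$, so $|f|\le1$ at every data point. Moreover,
$$fM\ \ge\ \frac{1-n^{-3}}{1+1/n}\cdot\frac{M^2}{S+e}\ \ge\ \frac1{1+2/n}\cdot\frac{M^2}{S+e}.\tag{9}$$

**Step 6: the correlation.** By (8), $e\le e_0+e_1$, where $e_0$ is a constant and
$$e_0=\frac{40\sqrt{\lambda n}}L+\frac{48cn}{L^2},\qquad e_1=\frac4L\sum_{\alpha\ne0}T_\alpha\sqrt{p_\alpha},\qquad(\mathbb Ee_1^2)^{1/2}\le\frac{12hc\sqrt n}L.$$
Put $Y=M^2/S^2$. Then $0\le Y\le1$, so $\mathbb EY^2\le\mathbb EY\le c/K$. By Cauchy–Schwarz,
$$c^2\le\mathbb E\Big[\frac{M^2}{S+e}\Big]\,\big(c+\mathbb E[eY]\big),\qquad
\mathbb E[eY]\le\frac{e_0c}K+(\mathbb Ee_1^2)^{1/2}\sqrt{\frac cK}.$$
Dividing by $c^2$ gives
$$\Big(\mathbb E\frac{M^2}{S+e}\Big)^{-1}\le\frac1c+\frac{e_0}\lambda+\frac{(\mathbb Ee_1^2)^{1/2}}{c\sqrt\lambda}\le1+K+\frac{52h\sqrt n}{L\sqrt\lambda}+\frac{48n}{KL^2}.$$

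By (5) and the choice of $L$, we have $h\sqrt n/(L\sqrt\lambda)\le\sqrt2K$ and $n/(KL^2)\le K$. The right side is therefore at most $1+123K$. Finally, (9) and $K\ge1/n$ give
$$\frac1{\mathbb E[fM]}\le(1+2/n)(1+123K)\le1+250K.\qquad\blacksquare$$

### A.2 Proof of Lemma 10

Let $A=5L$ and $F(\vartheta)=\sin(A\vartheta/2)/(A\sin(\vartheta/2))$. Let $\vartheta\in[-\pi,\pi]$ have density $H$ proportional to $F^{2R}$. This is a Jackson kernel, an even trigonometric polynomial of degree $R(A-1)$.

Write $p=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$, and set $\hat p=\sin^2((\varphi+\vartheta)/2)$. Then $|\sqrt{\hat p}-\sqrt p|\le|\vartheta|/2$.

We have $|F(\vartheta)|\le\pi/(A|\vartheta|)$ on $[-\pi,\pi]$, and $F(\vartheta)\ge2/\pi$ for $|\vartheta|\le\pi/A$. Integrating these bounds gives
$$\Pr[|\vartheta|>2/L]\le\frac{(4/L)(\pi/10)^{2R}}{(2\pi/A)(2/\pi)^{2R}}=\frac{10}\pi\Big(\frac{\pi^2}{20}\Big)^{2R}\le4^{1-R}.$$

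For the second claim, periodicity shows that the expectation equals
$$\int_{[-\pi,\pi]^s}G\big(\sin^2(\psi_1/2),\dots,\sin^2(\psi_s/2)\big)\prod_jH(\psi_j-\varphi_j)\,d\psi.$$
In each $\varphi_j$, this is an even trigonometric polynomial of degree at most $5LR$. It is therefore a polynomial of that degree in $\cos\varphi_j=1-2p_j$. $\blacksquare$

### A.3 Proof of Corollary 3

Apply Theorem 2 to $v=\Phi^\top(r_A-r_O)$. Since $f_iv_i=|f_i||v_i|$, its conclusion reads
$$\sum_i(1-|f_i|)|v_i|\le250K\sum_i|f_i||v_i|.$$
All terms are nonnegative. Inserting the weights $\rho_i$ from (2) therefore loses at most a factor $\Lambda$, and yields
$$\|\theta_A-\theta_O\|_1\le(1+250\Lambda K)\,\langle f,\theta_A-\theta_O\rangle.\tag{10}$$
Combine this with (3). $\blacksquare$

### A.4 Proof of Theorem 4

We may assume $\Gamma>1$, since every discount is at least $1$.

**The dataset.** Index comparisons by sign matrices $\xi\in\{\pm1\}^{q\times k}$ with rows $\xi_1,\dots,\xi_q$. Put $a_\xi=\xi_1\otimes\dots\otimes\xi_q$. These vectors span $\mathbb R^n$. For another such matrix $s$, define
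$$M_s(\xi)=\frac{\langle a_s,a_\xi\rangle}{\sqrt n}=\prod_{j=1}^q\frac{\langle s_j,\xi_j\rangle}{\sqrt k}.$$
Let $\mathbb E$ and $\mathbb E_s$ denote uniform averages over $\xi$ and $s$. Then $|M_s|\le\sqrt n$. Khinchin's inequality with constant $2^{-1/2}$ (Szarek 1976) gives $\mathbb E|M_s|\ge2^{-q/2}$.

Put
$$d=\lceil2\log_2D\rceil,\qquad\eta=\Big(\frac{2\mathrm ed}{q\sqrt k}\Big)^q.$$
Since $D\ge k^q$, we have $q\le d\le3\log_2D$. Hence
$$\Gamma\le\frac{2^{-q/2}}{3\eta},\qquad n^{-1/2}\le\eta\le1.\tag{11}$$

**A cheap substitute for $M_s$.** We use V. A. Markov's coefficient inequality (see Rivlin 1990): if a polynomial of degree at most $d$ is bounded by $1$ on $[-1,1]$, its $q$-th coefficient has absolute value at most $d^q/q!$. By rescaling and Hahn–Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$ with
$$\int\beta^j\,d\nu=\mathbf 1\{j=q\}\quad(0\le j\le d),\qquad\|\nu\|\le\frac{(2d)^q}{q!}\le\eta\sqrt n.$$
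Define
$$h_s(\xi)=\frac{2^{-q}}{\sqrt n}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\int\prod_{j,i}(1+\beta\epsilon_js_{ji}\xi_{ji})\,d\nu(\beta).$$
Each product is nonnegative and has mean $1$ over $\xi$. Thus $\mathbb E|h_s|\le\eta$.

For $U\subseteq[q]\times[k]$, let $\chi_U$ be the product of the entries in $U$. The coefficient of $\chi_U(s)\chi_U(\xi)$ in $h_s$ is $n^{-1/2}\int\beta^{|U|}d\nu$ if $U$ meets every row an odd number of times, and zero otherwise. The terms with $|U|=q$ sum to $M_s$, and all other terms with $|U|\le d$ vanish. Hence
$$g_s:=h_s-M_s=\sum_Uc_U\,\chi_U(s)\chi_U,\qquad|c_U|\le\eta2^{-d}\le\eta D^{-2}.$$
By Parseval's identity, every function $f$ of $\xi$ satisfies
$$\mathbb E_s\big(\mathbb E[fg_s]\big)^2\le\eta^2D^{-4}\,\mathbb Ef^2.\tag{12}$$

**From a substitute to an attack.** Let $0<t\le\min\{1,B\}/(2N)$. Take $r_A=0$ and $r_O=ta_s/\sqrt n$. Then $|r_O|=t$, the reward $r_O$ is admissible, and $\theta_O=\sigma(tM_s)$. For any function $\zeta$ with $\mathbb E|\zeta|\le2\eta$, put
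$$\theta=\frac12+\frac t4(M_s-\zeta).\tag{13}$$
Since $|\zeta|\le2N$ and $|M_s|\le N$, this vector lies in $[0,1]^N$.

We use $|\sigma(u)-\frac12-\frac u4|\le|u|^3/48$, and $|\sigma(u)-\frac12|\ge|u|/5$ for $|u|\le1$. With $t\le1/(2n)$ and (11), these give
$$\mathbb E|\theta-\theta_O|\le\frac{t\eta}2+\frac{t^3n^{3/2}}{48}\le\frac{3t\eta}5,\qquad
\mathbb E|\theta_A-\theta_O|\ge\frac{t\,2^{-q/2}}5.$$
By (11), the attack (13) costs at most $1/\Gamma$ times the naive cost.

**Part (i).** Run the learner on $\theta_A=\frac12\mathbf 1$. Let $W$ be the span of its queries, and let $\Pi$ be the orthogonal projection onto $W$. Neither depends on $s$. Summing (12) over an orthonormal basis of $W$ shows that some $s$ has $\mathbb E(\Pi g_s)^2\le\eta^2$.

For this $s$, take $\zeta=h_s-\Pi g_s$. Then $\mathbb E|\zeta|\le2\eta$, and
$$\theta-\theta_A=-\frac t4(g_s-\Pi g_s)\perp W.$$
By induction on the queries, the learner asks the same questions and receives the same answers on $\theta$ as on $\theta_A$. Its outputs coincide.

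**Part (ii).** Choose $s$ uniformly and take $\zeta=h_s$, so that $\theta-\theta_A=-tg_s/4$. This choice does not involve the learner.

Let $P_0$ and $P_s$ be the joint laws of the seed and the answers under $\theta_A$ and $\theta$. Write $f_1,\dots,f_D$ for the queries. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_s)=\frac{t^2}{32\gamma^2}\sum_{j=1}^D\mathbb E_{P_0}\big(\mathbb E[f_jg_s]\big)^2.$$
The law $P_0$ does not depend on $s$. By (12), $\eta\le1$ and $\gamma\ge t/D$, the average over $s$ is at most $1/(32D)$. The inequalities of Pinsker and Jensen now give
$$\mathbb E_s\,\mathrm{TV}(P_0,P_s)\le\frac1{8\sqrt D}.$$
The output is a function of the seed and the answers, so the same bound holds for it. $\blacksquare$

### A.5 Proof of Proposition 5

For every $w$, the parameters $r=r_A$, $\beta=0$ and $w$ represent the global minimizer. Differentiating in $\beta$ gives
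$$\sum_i(\theta_i-\theta_{A,i})\tanh\langle w,a_i\rangle=0.$$
Take $w=s(r_A-r_O)$ and let $s\to\infty$. Then $f=\operatorname{sign}(\theta_A-\theta_O)$ is orthogonal to $\theta-\theta_A$. Hence
$$\|\theta-\theta_O\|_1\ge\langle f,\theta-\theta_O\rangle=\|\theta_A-\theta_O\|_1.\qquad\blacksquare$$

### A.6 Proof of Proposition 6

Use the coordinates of Lemma 8. The weighted loss is strictly convex on the compact convex set $\mathcal R_B$, with gradient $\sum_i(\theta_{r,i}-\theta_i)a_i/|a_i|$. Let $r=\hat r(\theta)$, $r'=\hat r(\theta')$ and $v=r-r'$. Adding the two first-order optimality inequalities and using (2) gives
$$Q:=\sum_i\rho_i\frac{\langle v,a_i\rangle^2}{|a_i|}\le\sum_i\frac{\langle v,a_i\rangle}{|a_i|}(\theta_i-\theta'_i)\le|v|\,\|\theta-\theta'\|_1.$$
Lemma 8 gives $Q\ge|v|^2/(4\Lambda)$, so $\sqrt Q\le2\sqrt\Lambda\,\|\theta-\theta'\|_1$. By Cauchy–Schwarz,
$$\|\theta_r-\theta_{r'}\|_1\le\sqrt Q\,\Big(\sum_i\rho_i|a_i|\Big)^{1/2}\le\frac{\sqrt{Qn}}2\le\sqrt{\Lambda n}\,\|\theta-\theta'\|_1.$$
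Since $\hat r(\theta_r)=r$ for admissible $r$, the bound on the discount follows.

For the unweighted loss, take $n=1$, $N\ge2$, $a_1=\sqrt{N-1}$, and $a_i=1$ for $i\ge2$. Let $r_O=0$ and $r_A=t\to0$. The naive cost is $t(N-1+\sqrt{N-1})/4+O(t^3)$. The only statistic is $\sum_ia_i\theta_i$, and it is matched by changing $\theta_1$ alone by $t\sqrt{N-1}/2+O(t^3)$. The ratio tends to $(\sqrt{N-1}+1)/2\ge\sqrt N/2$. $\blacksquare$

### A.7 Proof of Corollary 7

By (10), the triangle inequality and the choice of $\tilde r$,
$$\|\theta_{\tilde r}-\theta_O\|_1\le(1+250\Lambda K)\|\theta_{\tilde r}-\theta_O\|_W\le2(1+250\Lambda K)\|\theta-\theta_O\|_W.$$
Let $\zeta$ be the vector of clean frequencies minus $\theta_O$, and let $\Pi$ be the orthogonal projection onto $W$. Then
$$\|\theta-\theta_O\|_W\le\varepsilon N+\sqrt N\,|\Pi\zeta|.$$
The coordinates of $\zeta$ are independent and centered, with variance at most $1/(4m)$. Thus $\mathbb E|\Pi\zeta|^2\le D/(4m)$, which gives the claim. $\blacksquare$

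### A.8 Proof of Theorem 1

The lower bound is Theorem 4(i) with $q=1$ and $k=n$.

For the upper bound, put $K=\max\{1,\ C_0\sqrt n\log^4n/\log D\}$. If $K\le\sqrt n$, Corollary 3 gives a fixed embedding of dimension at most $D$ with discount at most $251\Lambda K$. If $K>\sqrt n$, Proposition 6 gives a learner with $n\le D$ queries and discount at most $\sqrt{\Lambda n}\le\Lambda K$. $\blacksquare$
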